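# WITHOUT MONTE-CARLO METHODS, EVEN NESTED KNOWLEDGE IS INFEASIBLE: SHARP BOUNDS FOR SMETS'S AND YAGER'S RULES

Claude

*Autonomous unpublished manuscript*

**Abstract:** For Smets's and Yager's combination rules, a Monte-Carlo method approximates a belief with a number of calls of an inference engine that does not depend on the number $k$ of pieces of knowledge. Deterministic algorithms need exponentially many calls. We determine how far they can be improved when the pieces are nested (consonant) and the engine obeys the laws of logic, so that one answer settles many others.

For every fixed precision $0<\epsilon<1/2$, the optimal worst-case number of calls, as $k\to\infty$, is
$$\left((1+o(1))\,\frac{c}{z}\sqrt{\frac{2\pi k}{e}}\right)^k .$$
Here $z$ is the standard normal quantile of $1/2+\epsilon$, $c=1$ for Smets's rule, and $c=2$ for Yager's rule. The lower bound holds for all adaptive deterministic algorithms that use the engine as a black box. It is attained in one parallel round. With $c=1$, the same formula gives the deterministic complexity of integrating monotone functions $[0,1]^k\to[0,1]$, for which the bounds known to us were $(1-2\epsilon)2^k$ and $O(k/\epsilon)^k$.

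When all pieces have the same fixed positive masses, we find the first two terms of the logarithm of the cost. For Smets's rule and arbitrary masses, we show that one parallel round is nearly optimal if a small loss of precision is allowed.

**Keywords:** Dempster-Shafer formalism, consonant belief functions, lower bounds, monotone functions, derandomization, parallel.

## 1. FORMULATION OF THE PROBLEM

**Beliefs and inference engines in brief.** A piece of knowledge is a list of statements with masses that add up to 1 (Shafer, 1976). Suppose that we pick one statement from each of $k$ pieces, independently, using the masses as probabilities. Under the rule of Smets (1988), the belief $bel(Q)$ in a query $Q$ is the probability that the chosen statements together imply $Q$. Under the rule of Yager (1987), they must also be consistent, unless $Q$ is identically true.

Kreinovich, Bernat, Borrett, Mariscal and Villa (1994) proposed to leave the logical questions to an inference engine and to count its calls. They proved that for both rules, $O(\epsilon^{-2}\ln(2/p_0))$ random calls give precision $\epsilon$ with probability $1-p_0$ (see also Wilson, 1991). They also proved that an algorithm which is never allowed to fail needs $(1-2\epsilon)2^k$ calls.

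**Can logic reduce this cost?** In their hard example, no combination of statements implies another one, so each answer settles one combination. With $s$ such statements of equal mass in every piece, their argument gives $(1-2\epsilon)s^k$ calls. This is essentially exhaustive search.

Expert knowledge, however, is often *nested*. An expert may be sure that the temperature exceeds 20°, less sure that it exceeds 25°, and still less sure that it exceeds 30°. Simple support functions and possibility distributions are both of this type. Here a "yes" from the engine settles all stronger combinations, and a "no" settles all weaker ones. *How many calls does a guaranteed answer cost then?*

**What is known.** For Smets's rule, this is the problem of integrating a monotone 0–1 function of $k$ variables. For monotone functions with values in $[0,1]$, Papageorgiou (1993) found the order of convergence in each fixed dimension. A product grid with $O(k/\epsilon)^k$ nodes is sufficient. Hinrichs, Novak and Woźniakowski (2011) proved that $(1-2\epsilon)2^k$ nodes are necessary. Kunsch (2019) discusses the deterministic bounds and studies randomized approximation. As far as we know, it was not known whether the cost for fixed $\epsilon$ is exponential in $k$ or larger.

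Two related results should be mentioned. Blais, Håstad, Servedio and Tan (2014) approximate every monotone Boolean function from below by a monotone DNF with $2^{k-\Omega_\epsilon(\sqrt k)}$ terms. Brightwell (1992) bounds the width of a random $k$-dimensional order, with constants of order $\sqrt k$ from below and $k$ from above.

**Our answer.** Neither the exponential lower bound nor the grid is optimal. For fixed $\epsilon$, the worst-case cost is $\sqrt{k!}$ times an exponential factor, and we find the base of this factor exactly. The two rules, which cost about the same for Monte-Carlo methods, differ here by a factor $2^{k+o(k)}$.

**Plan of the paper.** Section 2 contains the definitions and the lower bound. Section 3 gives a matching algorithm and the consequence for numerical integration. Section 4 treats pieces of fixed length, and Section 5 treats parallel computation. The proofs are collected in Section 6.

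## 2. FOR NESTED KNOWLEDGE, THE NUMBER OF CALLS IS SUPEREXPONENTIAL IN THE NUMBER OF PIECES

**Logical engine: definition.** As in (Kreinovich et al., 1994), an engine has a set of *statements*, closed under &, and a set of *queries*. We assume that $\top$ (true) and $\bot$ (false) are statements, and that every statement is a query. In one *call*, the engine tells us whether a statement $S$ implies a query $R$. If it does, we write $S\to R$.

We call an engine *logical* if there is a set of worlds, in each of which every query is true or false, such that:

- &, $\top$ and $\bot$ have their usual meaning;
- $S\to R$ exactly when $R$ is true in all worlds in which $S$ is true.

The worlds represent the background knowledge of the engine. An algorithm learns about them only through calls.

**Nested knowledge base: definition.** The $i$-th piece consists of statements $E_{i,0},\dots,E_{i,s_i}$ with masses $p_i(0),\dots,p_i(s_i)$. It is *nested* if $E_{i,a+1}\to E_{i,a}$ for all $a<s_i$. A *nested knowledge base* is a list of $k$ nested pieces.

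The combinations form the grid $\Gamma=\prod_i\{0,\dots,s_i\}$, which we order coordinatewise. For $y\in\Gamma$, put
$$S_y=E_{1,y_1}\&\dots\&E_{k,y_k},\qquad \mu(y)=\prod_i p_i(y_i).$$
Define the *level* $\ell(y)$ to be 2 if $S_y\to\bot$, to be 1 if $S_y$ is consistent and $S_y\to Q$, and to be 0 otherwise. For a logical engine, $\ell$ is monotone: $x\le y$ implies $\ell(x)\le\ell(y)$.

Smets's rule (S) gives $bel(Q)=\mu(\ell\ge1)$. Yager's rule (Y) gives $bel(Q)=\mu(\ell=1)$, except that $bel(Q)=1$ when $\top\to Q$.

**Cost: definition.** Fix one of the two rules, and let $K=(p_1,\dots,p_k)$. By $N(K,\epsilon)$ we denote the smallest number of calls with which a deterministic algorithm can guarantee an error $\le\epsilon$. The guarantee must hold for every logical engine, every nested knowledge base with masses $K$, and every query. Each call may depend on the previous answers, and other computations are free. By $N(k,\epsilon)$ we denote the supremum of $N(K,\epsilon)$ over all lists $K$ of $k$ mass vectors.

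**Notation.** Let $\Phi$ be the standard normal distribution function and $\varphi$ its density. Put $c=1$ for S and $c=2$ for Y, and let
$$z=\Phi^{-1}(1/2+\epsilon),\qquad B=\frac cz\sqrt{\frac{2\pi k}{e}}.$$
All limits are taken as $k\to\infty$. We call a precision $\epsilon=\epsilon(k)>0$ *admissible* if $\ln(1/\epsilon)=o(k)$ and $\epsilon\le\epsilon_0$ for some constant $\epsilon_0<1/2$. Every fixed $\epsilon\in(0,1/2)$ is admissible.

**THEOREM 1 (S, Y).** *Let $\epsilon$ be admissible, and let $s=\lceil k^2/\epsilon^2\rceil$. Let $K$ consist of $k$ copies of the masses $p(a)=2^{-s}\binom sa$, $0\le a\le s$. Then*
$$N(K,\epsilon)\ge\big((1-o(1))B\big)^k.$$

*Comments.* 1. The engines in the proof accept as statements only conjunctions of the given statements and $\bot$. We make no claim about engines that are guaranteed to understand a richer language.

2. The example for S contains no inconsistent combinations. Hence the bound with $c=1$ also holds for the original Dempster's rule.

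## 3. A FIXED TABLE OF RANDOM NUMBERS ATTAINS THE LOWER BOUND

**THEOREM 2 (S, Y).** *Let $\epsilon$ be admissible. There are an integer $n=((1+o(1))B)^k$, a number $t>0$, and an $n\times k$ table of numbers from $(0,1)$ for which the algorithm below has error $\le\epsilon$ for every logical engine, every nested knowledge base with $k$ pieces, and every query. The algorithm makes at most $2n+1$ calls. A table of independent uniform random numbers has this property with probability tending to 1.*

**Description of the algorithm.** The first two steps are the Monte-Carlo method of Kreinovich et al., with its random numbers $\tau_{ji}$ fixed in advance.

1) For each row $j$, form a combination $y^j$. Its $i$-th coordinate is the least $a$ for which $\tau_{ji}\le p_i(0)+\dots+p_i(a)$.

2) Call the engine to find the levels $\ell(y^j)$. Write the fraction of rows with level $\ge1$ as $\Phi(u)$, and the fraction with level 2 as $\Phi(v)$. Thus $-\infty\le v\le u\le\infty$.

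3) (*for Smets's rule*) Return the midpoint of
$$[\Phi(u-t),\ \Phi(u+t)].\tag{1}$$

3′) (*for Yager's rule*) If $\top\to Q$, return 1. Otherwise, return the midpoint of
$$\big[\max\{0,\Phi(u-t)-\Phi(v+t)\},\ \ \Phi(u+t)-\Phi(v-t)\big].\tag{2}$$

Theorems 1 and 2, together with Stirling's formula, give our main result.

**COROLLARY (S, Y).** *For admissible $\epsilon$,*
$$N(k,\epsilon)=\big((1+o(1))B\big)^k=\sqrt{k!}\,\left(\frac{c\sqrt{2\pi}}{z}\right)^k e^{o(k)}.$$

*Comments.* 1. For Smets's rule and $\epsilon=0.1$, we have $B\approx6.0\sqrt k$. If a 5% probability of failure is acceptable, about 100 calls give the same precision.

2. One table serves all knowledge bases and queries, even those chosen by someone who has seen it. We prove that almost every table is good, but we do not give an explicit one.

The same arguments settle the corresponding problem of numerical analysis.

**THEOREM 3.** *Let $\epsilon$ be admissible. Consider deterministic adaptive algorithms that evaluate a monotone function $F:[0,1]^k\to[0,1]$. The optimal worst-case number of evaluations needed to find $\int F$ with error $\le\epsilon$ is*
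$$\left((1+o(1))\,\frac1z\sqrt{\frac{2\pi k}{e}}\right)^k.$$
*The same formula holds for approximating $F$ with $L_1$-error $\le\epsilon$.*

## 4. FOR PIECES OF FIXED LENGTH, LOGIC SAVES ONLY A SUBEXPONENTIAL FACTOR

In Theorem 1, the pieces grow with $k$. Let us now fix positive masses $p(0),\dots,p(s)$, with $s\ge1$, and put
$$H=-\sum_a p(a)\ln p(a),\qquad m=\sum_a a\,p(a),\qquad \sigma^2=\sum_a(a-m)^2p(a).$$
Without using logic at all, we can achieve a fixed precision by asking about the $e^{kH+O(\sqrt k)}$ typical combinations. The next theorem shows how much logic adds to this.

**THEOREM 4 (S, Y).** *Fix $p$ as above and $\epsilon\in(0,1/2)$. If $K$ consists of $k$ copies of $p$, then*
$$\ln N(K,\epsilon)=kH-(1+o(1))\,\frac{z\sigma}{2c}\sqrt k\,\ln k.$$
*The algorithm of Section 3, with a suitable table and a suitable $t$, attains this bound.*

*Comments.* 1. Take simple support functions with masses $1/2$. This is the hard example of Kreinovich et al., with each pair $E_i,\neg E_i$ replaced by $E_i,\top$. For Smets's rule, the cost drops from order $2^k$ to $2^k\,k^{-(z/4+o(1))\sqrt k}$, and no further.

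2. In this case $Q$ is an arbitrary monotone Boolean function. The rows answered "yes" form a monotone DNF that lies below $Q$ and produces the same answers. So it differs from $Q$ on a set of measure $\le2\epsilon$. This improves the bound of Blais et al. (2014) to $2^{k-\Omega_\epsilon(\sqrt k\log k)}$, with all terms taken from one list that does not depend on $Q$.

## 5. ONE PARALLEL ROUND IS NEARLY OPTIMAL FOR ALL MASSES

In the parallel model of Kreinovich et al., each processor calls the engine once and reports one bit. Our algorithm fits this model, because its calls do not depend on each other. Could there be special masses for which sequential questioning is much cheaper? For Smets's rule, the possible gain is bounded independently of the knowledge base, if we allow a small loss of precision.

**THEOREM 5 (S).** *For every list of masses $K$, every $\epsilon\in(0,1/2)$ and every $\eta\in(0,1)$, there is a deterministic algorithm that has error $\le\epsilon+\eta$ for all logical engines, nested knowledge bases with masses $K$, and queries, and that makes at most*
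$$17\,\eta^{-3}\,(N(K,\epsilon)+1)$$
*calls, all of them in one round.*

## 6. PROOFS

*Comment.* Several ingredients are standard. Answering according to a threshold function is the starting point of Hinrichs et al. (2011). The first step of Lemma 2 is the soft covering argument of information theory (Wyner, 1975; Han and Verdú, 1993), and its last step is the Neyman–Pearson lemma. The second-moment computation in the proof of Theorem 2 is the usual one for Gaussian mixtures (Ingster and Suslina, 2003).

Throughout, $\gamma\in(0,1)$ is fixed and is sent to 0 at the end. Constants in $O$ and $\Omega$ may depend on $\gamma$ and $\epsilon_0$, and in Theorem 4 also on $p$. By $G$ we denote a standard normal variable.

Let $z_0=\Phi^{-1}(1/2+\epsilon_0)$. Since $\epsilon=\int_0^z\varphi$, we have
$$z=\Theta(\epsilon),\qquad |\Phi((1\pm\gamma)z)-\Phi(z)|\ge\gamma z\,\varphi(2z_0)=\Omega(\epsilon).\tag{3}$$

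Both lower bounds come from the following lemma. For $y\in\Gamma$, write $|y|=\sum_i y_i$. Let $Y$ have distribution $\mu$, and let $M=\mathbb E|Y|$.

**LEMMA 1.** *Let $N=N(K,\epsilon)$, let $w$ be a positive integer with $2w<M$, and let $\beta>0$. Then*
$$P(M-cw\le|Y|<M+cw)\ \le\ 2\epsilon+2P(\mu(Y)>\beta)+4N\beta\binom{k+w}{k}.$$

**Proof.** First, every monotone $\ell:\Gamma\to\{0,1,2\}$ is the level function of a logical engine. Let $E_{i,0}=\top$, and let $Q$ and the other $E_{i,a}$ be atoms. The statements are the conjunctions of the $E_{i,a}$ and $\bot$. The queries are the statements and $Q$. The worlds are the points $x\in\Gamma$ with $\ell(x)\le1$. In the world $x$, let $E_{i,a}$ be true if and only if $x_i\ge a$, and let $Q$ be true if and only if $\ell(x)=1$.

The pieces are then nested, and every statement not containing $\bot$ reduces to some $S_y$. By monotonicity:

- $S_y\to\bot$ if and only if $\ell(y)=2$;
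- $S_y\to Q$ if and only if $\ell(y)\ge1$;
- $S_y\to S_{y'}$ if and only if $y'\le y$ or $\ell(y)=2$.

So the level function is $\ell$, and the answer to any call is determined by one value of $\ell$.

For $\theta_1\le\theta_2\le\infty$, let $[\theta_1,\theta_2]$ denote the monotone function whose value at $y$ is the number of indices $j$ with $|y|\ge\theta_j$. Define three functions:

| | $g_0$ | $g_1$ | $g_2$ |
|---|---|---|---|
| S | $[M,\infty]$ | $[M-w,\infty]$ | $[M+w,\infty]$ |
| Y | $[M-w,M+w]$ | $[M-2w,M+2w]$ | $[M,M]$ |

Each finite threshold of $g_1$ and $g_2$ is at distance $w$ from the corresponding threshold of $g_0$. The left-hand side of the lemma equals $\mu(g_1=1)-\mu(g_2=1)$.

Run an optimal algorithm on $g_0$. Let $A$ be the set of points whose levels it inspects, so that $A$ has at most $N$ elements. Put
$$g^-(x)=\max\{g_0(y):y\in A,\ y\le x\},\qquad g^+(x)=\min\{g_0(y):y\in A,\ y\ge x\},$$
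where the empty maximum is 0 and the empty minimum is 2. For $i=1,2$, let
$$\tilde g_i=\max(g^-,\min(g_i,g^+)).$$
These functions are monotone and agree with $g_0$ on $A$. So the algorithm returns the same number for both.

For S they never take the value 2. For Y they vanish at the origin, because $2w<M$, so $\top\not\to Q$. In both cases the belief is $\mu(\tilde g_i=1)$. Hence
$$\mu(\tilde g_1=1)-\mu(\tilde g_2=1)\le2\epsilon.$$

Suppose that $\tilde g_i(x)\ne g_i(x)$. Then $g^-(x)>g_i(x)$ or $g^+(x)<g_i(x)$. In the first case there is $y\in A$ with $y\le x$ and $j:=g_0(y)>g_i(x)$. Thus $|y|$ reaches the $j$-th threshold of $g_0$, while $|x|$ does not reach the $j$-th threshold of $g_i$. Therefore $|x|-|y|<w$. In the second case, in the same way, there is $y\in A$ with $y\ge x$ and $|y|-|x|<w$.

There are $\binom{k+w}k$ nonnegative integer vectors with sum $\le w$. So $\tilde g_i$ differs from $g_i$ at no more than $2N\binom{k+w}k$ points. Their total mass is at most
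$$P(\mu(Y)>\beta)+2N\beta\binom{k+w}k.$$
Adding these corrections for $i=1,2$ proves the lemma. Q.E.D.

**Proof of Theorem 1.** Put $\sigma=\sqrt s/2$, $t=(1+\gamma)z/c$ and $w=\lceil t\sigma\sqrt k\rceil$. By (3) and the choice of $s$, we have $w=\Omega(k^{3/2})$. Also $2w<M=ks/2$ for large $k$.

The variable $|Y|$ is binomial, with standard deviation $\sigma\sqrt k$. The local de Moivre–Laplace theorem holds with uniform relative error on bounded standardized ranges. Together with (3), it gives
$$P(M-cw\le|Y|<M+cw)=(1+o(1))\big(2\Phi((1+\gamma)z)-1\big)\ge2\epsilon+\Omega(\epsilon).\tag{4}$$

Next we bound the mass of a typical combination. Choose a constant $T$ with $\mathbb E\min(G^2,T)\ge1-\gamma$, and put
$$q(a)=\min\big((a-s/2)^2/\sigma^2,\ T\big).$$
By the same local theorem and the unimodality of $p$, for large $s$ and all $a$,
$$p(a)\le\frac{e^{\gamma}}{\sigma\sqrt{2\pi}}\,e^{-q(a)/2}.$$
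By the central limit theorem, $\mathbb E\,q(Y_i)\ge1-2\gamma$ for large $s$. By Hoeffding's inequality, $\sum_i q(Y_i)\ge(1-3\gamma)k$ outside an event of probability $e^{-\Omega(k)}$. This probability is $o(\epsilon)$, because $\epsilon$ is admissible. Hence
$$P(\mu(Y)>\beta)=o(\epsilon)\quad\text{for}\quad\beta=\left(\frac{e^{3\gamma}}{\sigma\sqrt{2\pi e}}\right)^k.$$

Finally, since $k=o(w)$,
$$\binom{k+w}k\le\left(\frac{e(k+w)}k\right)^k=\left((1+o(1))\frac{e\,t\sigma}{\sqrt k}\right)^k.$$
Lemma 1 and (4) give $N\beta\binom{k+w}k=\Omega(\epsilon)$. Taking $k$-th roots and using $\epsilon^{1/k}\to1$, we get
$$N^{1/k}\ge(1-o(1))\,\frac{e^{-3\gamma}}{t}\sqrt{\frac{2\pi k}e}=(1-o(1))\,\frac{e^{-3\gamma}}{1+\gamma}\,B.$$
Since $\gamma$ is arbitrary, the theorem follows. Q.E.D.

For the upper bounds, we move a random point slightly upward or downward. The move must be spread out enough to be imitated by a finite sample, and it must change the distribution about as little as a Gaussian shift by $t$. The likelihood ratio of that shift is
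$$\Lambda=\exp(tG-t^2/2).$$

**LEMMA 2.** *Let $\mu$ be a probability measure on a finite grid or on $\mathbb R^k$, and let $X,Y$ have distribution $\mu$. Let $(X,X^+)$ and $(X,X^-)$ be random pairs with densities $r^\pm(x,y)$ with respect to $\mu\times\mu$. Assume that $r^+$ vanishes unless $x\le y$, and that $r^-$ vanishes unless $y\le x$. Put $\rho^\pm(y)=\int r^\pm(x,y)\,d\mu(x)$. Assume that for both signs:*

*(a) $P(r^\pm(X,X^\pm)>L)\le\alpha$;*

*(b) $\rho^\pm(Y)$ can be coupled with $\Lambda$ so that $\mathbb E|\rho^\pm(Y)-\Lambda|\le\alpha$.*

*Let $Y^1,\dots,Y^n$ be independent with distribution $\mu$. Then there is a random variable $\Delta\ge0$ with*
$$\mathbb E\Delta\le4\alpha+2\sqrt{L/n}+6e^{3t^2/2}/\sqrt n$$
*such that, simultaneously for all measurable monotone $F$ with values in $[0,1]$,*
$$\Phi(u-t)-\Delta\le\int F\,d\mu\le\Phi(u+t)+\Delta,\qquad\text{where }\ \Phi(u)=\frac1n\sum_jF(Y^j).$$

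**Proof.** We prove the right inequality. Let
$$R(x)=\frac1n\sum_j r^+(x,Y^j)\,\mathbf 1\{r^+(x,Y^j)\le L\},\qquad\Delta_1=\int|1-R|\,d\mu.$$
For almost every $x$, we have $\mathbb E R(x)=P(r^+(X,X^+)\le L\mid X=x)$ and $\operatorname{Var}R(x)\le L/n$. By (a), $\mathbb E\Delta_1\le\alpha+\sqrt{L/n}$.

Whenever $r^+(x,Y^j)>0$, monotonicity gives $F(x)\le F(Y^j)$. Therefore
$$\int F\,d\mu\le\Delta_1+\int FR\,d\mu\le\Delta_1+\frac1n\sum_jF(Y^j)\rho^+(Y^j).\tag{5}$$

Using (b), attach to each $Y^j$ a copy $\Lambda_j$ of $\Lambda$, independently for different $j$. Then $\Delta_2=\frac1n\sum_j|\rho^+(Y^j)-\Lambda_j|$ has mean $\le\alpha$. Put also
$$\Delta_3=\int_0^\infty\Big|\frac1n\sum_j\mathbf 1\{\Lambda_j>a\}-P(\Lambda>a)\Big|\,da.$$
Since $\mathbb E\Lambda^3=e^{3t^2}$, Markov's inequality gives
$$\mathbb E\Delta_3\le n^{-1/2}\int_0^\infty\sqrt{P(\Lambda>a)}\,da\le 3e^{3t^2/2}/\sqrt n.$$

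For every $\lambda\ge0$ we have $F(Y^j)\Lambda_j\le\lambda F(Y^j)+(\Lambda_j-\lambda)_+$. Moreover, $(\Lambda_j-\lambda)_+=\int_\lambda^\infty\mathbf 1\{\Lambda_j>a\}\,da$. So (5) implies
$$\int F\,d\mu\le\lambda\Phi(u)+\mathbb E(\Lambda-\lambda)_++\Delta_1+\Delta_2+\Delta_3.$$
For finite $u$, take $\lambda=\exp(-tu-t^2/2)$. The event $\Lambda>\lambda$ is the event $G>-u$. Its probability is $\Phi(u)$, and the integral of $\Lambda$ over it is $\Phi(u+t)$. So the first two terms add up to $\Phi(u+t)$. For $u=-\infty$ the desired inequality follows directly from (5), and for $u=\infty$ it is trivial.

The left inequality follows by applying the same argument to $1-F$, with $r^-$ and the reversed order. None of the six error terms depends on $F$. We take $\Delta$ to be their sum. Q.E.D.

**Proof of Theorem 2.** Put $t=(1-\gamma)z/c$. Write the entries of a random table as $\tau_{ji}=\Phi(Y^j_i)$, where the $Y^j$ are independent standard Gaussian vectors in $\mathbb R^k$. For any masses, step 1 is a monotone map from $\mathbb R^k$ to $\Gamma$ that takes the Gaussian measure to the product of the masses. So one application of Lemma 2, with the Gaussian measure as $\mu$, covers the indicators of $\ell\ge1$ and of $\ell=2$ for all knowledge bases, engines and queries.

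*The error of the algorithm.* Among sets of a given Lebesgue measure on the line, the centered interval has the largest Gaussian measure. So the length of (1) is at most $2\Phi(t)-1$.

The length of (2) is the Gaussian measure of $[v-t,v+t]\cup[u-t,u+t]$, whether or not these two intervals overlap. (An interval with an infinite center is regarded as empty.) So this length is at most $2\Phi(2t)-1$.

By Lemma 2, Smets's belief is within $\Delta$ of (1). When $\top\not\to Q$, Yager's belief is the nonnegative difference of the two measures, so it is within $2\Delta$ of (2). By (3), in both cases the error is at most
$$\Phi(ct)-\tfrac12+2\Delta\ \le\ \epsilon-\Omega(\epsilon)+2\Delta.\tag{6}$$
By Markov's inequality, it now suffices to achieve $\mathbb E\Delta=o(\epsilon)$.

*The move.* The exponential distribution with mean 1 has differential entropy 1. By truncating and rescaling it, we get a density $\psi$ on an interval $[0,b]$ that has mean 1 and entropy $\ge1-\gamma$, and whose logarithm is bounded on $[0,b]$. Let $W$ have $k$ independent coordinates with density $\psi$, and be independent of $X$. Put
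$$h=t/\sqrt k,\qquad X^\pm=X\pm hW.$$
By symmetry, it is enough to check (a) and (b) for the sign $+$.

*Condition (a).* Dividing the conditional density of $X^+$ by the Gaussian density, we get
$$\ln r^+(X,X^+)=\sum_i\ln\psi(W_i)-k\ln h+\frac k2\ln(2\pi)+\frac12\|X^+\|^2.$$
Outside an event of probability $e^{-\Omega(k)}$, we have $\sum_i\ln\psi(W_i)\le-(1-2\gamma)k$ and $\|X\|^2\le(1+\gamma)k$. Since $\|hW\|\le tb=O(1)$, we then also have $\|X^+\|^2\le(1+2\gamma)k$ for large $k$. So the probability in (a) is $e^{-\Omega(k)}$ for
$$L=\left(\frac{e^{3\gamma}}t\sqrt{\frac{2\pi k}e}\right)^k.$$

*Condition (b).* Put $\xi=W-(1,\dots,1)$. The density of $X+h\xi$ with respect to $\mu$ is
$$g(y)=\mathbb E\exp\big(h\langle\xi,y\rangle-h^2\|\xi\|^2/2\big).$$
Let $\xi'$ be an independent copy of $\xi$. The products $\xi_i\xi'_i$ are independent, have mean 0, and lie in $[-b^2,b^2]$. By Hoeffding's lemma,
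$$\int g^2\,d\mu=\mathbb E\exp\big(h^2\langle\xi,\xi'\rangle\big)\le\exp(kh^4b^4/2)=1+O(t^4/k).$$
Hence $\int|g-1|\,d\mu=O(t^2/\sqrt k)$. Translating both distributions by $(h,\dots,h)$ does not change their total variation distance. Therefore
$$\int\Big|\rho^+(y)-\exp\Big(h\sum_iy_i-t^2/2\Big)\Big|\,d\mu(y)=O(t^2/\sqrt k).$$
Under $\mu$, the exponential in this formula has exactly the distribution of $\Lambda$.

So (a) and (b) hold with $\alpha=e^{-\Omega(k)}+O(t^2/\sqrt k)$, which is $o(\epsilon)$ by (3) and admissibility. For $n=\lceil e^{\gamma k}L\rceil$, Lemma 2 gives $\mathbb E\Delta=o(\epsilon)$, and
$$n^{1/k}=(1+o(1))\,\frac{e^{4\gamma}}{1-\gamma}\,B.$$
This holds for every fixed $\gamma$. Letting $\gamma$ tend to 0 sufficiently slowly with $k$ proves the theorem. Q.E.D.

**Proof of Theorem 3.** Lemma 2 allows functions with values in $[0,1]$. So the proof of Theorem 2, with $c=1$ and with the rows of the table as nodes, gives the upper bound for integration.

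Let $F^-$ and $F^+$ be the least and the greatest monotone functions into $[0,1]$ that agree with $F$ at the nodes. The algorithm returns the same number for both, so $\int(F^+-F^-)\le2\epsilon$. Since $F^-\le F\le F^+$, the function $(F^-+F^+)/2$ has $L_1$-error $\le\epsilon$.

Conversely, an $L_1$-approximation gives the integral with the same error. Composing the indicator of $\ell\ge1$ with the map of step 1 gives a monotone function on $[0,1]^k$. Its integral is Smets's belief, and each of its values costs one call. So both lower bounds follow from Theorem 1. Q.E.D.

**Proof of Theorem 4.** *Lower bound.* Apply Lemma 1 with
$$w=\lceil(1+\gamma)z\sigma\sqrt k/c\rceil,\qquad\beta=\exp(-kH+\sqrt{k\ln k}).$$
For large $k$ we have $2w<M=km$. By the central limit theorem, the left-hand side of the lemma tends to $2\Phi((1+\gamma)z)-1>2\epsilon$. By Chebyshev's inequality, $P(\mu(Y)>\beta)\to0$. Also,
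$$\ln\binom{k+w}{k}\le w\ln\frac{e(k+w)}w=\left(\tfrac12+o(1)\right)w\ln k.$$
Hence $\ln N(K,\epsilon)\ge kH-(1+\gamma+o(1))\frac{z\sigma}{2c}\sqrt k\ln k$.

*Upper bound.* We apply Lemma 2 on the grid itself, with $t=(1-\gamma)z/c$ and $h=t/\sqrt k$. Put
$$J(a)=\sum_{a'>a}p(a')\,\frac{a'-m}\sigma.$$
Then $J\ge0$, $J(-1)=J(s)=0$, and $\sum_{a=0}^{s-1}J(a)=\sigma$.

To obtain $X^+$ from $X$, raise each coordinate $a$ by 1 with probability $hJ(a)/p(a)$, independently. To obtain $X^-$, lower it by 1 with probability $hJ(a-1)/p(a)$. For large $k$ these are valid probabilities. Since $J(a-1)-J(a)=p(a)(a-m)/\sigma$, we get
$$\rho^\pm(y)=\prod_i\left(1\pm h\,\frac{y_i-m}\sigma\right).$$

Expand the logarithms to second order. The remainder is $O(kh^3)=o(1)$, so by the central limit theorem and the law of large numbers, $\rho^\pm(Y)$ converges in distribution to $\Lambda$. All these variables are nonnegative and have mean 1. By Scheffé's lemma, they converge in $L_1$ under the quantile coupling. This gives (b) with $\alpha=o(1)$.

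The number $D$ of changed coordinates is binomial with mean $kh\sigma=t\sigma\sqrt k$. For a constant $C$,
$$\ln r^\pm(X,X^\pm)\le D\ln(Ch)-\ln\mu(X^\pm).$$
Here $\ln(Ch)=-(1/2+o(1))\ln k$, and $D/(t\sigma\sqrt k)\to1$ in probability. The term $-\ln\mu(X^\pm)$ has mean $kH+O(\sqrt k)$ and variance $O(k)$. So (a) holds with $\alpha=o(1)$ for
$$L=\exp\left(kH-(1-\gamma)\frac{t\sigma}2\sqrt k\ln k\right).$$
For $n=\lceil kL\rceil$ we get $\mathbb E\Delta=o(1)$. By (6), for large $k$ some table gives error $\le\epsilon$. Letting $\gamma\to0$ in both bounds proves the theorem. Q.E.D.

**Proof of Theorem 5.** Put $N=N(K,\epsilon)$, $q=\lceil1/\eta\rceil$ and $L=Nq+2$. By the construction of engines in Lemma 1, the measure of any upward closed set $U\subseteq\Gamma$ can be found with error $\le\epsilon$ from $N$ membership tests. Let $A_U$ be the set of points tested.

Call $x$ *undecided* for $U$ if it lies neither above a point of $A_U\cap U$ nor below a point of $A_U\setminus U$. The undecided points form the difference between the greatest and the least upward closed set that fit the answers. So their mass is at most $2\epsilon$.

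Add to $\Gamma$ a new least element $\hat0$ and a new greatest element $\hat1$, and call the result $\hat\Gamma$. Let $\mathcal F$ be the set of monotone $F:\hat\Gamma\to[0,1]$ with $F(\hat0)=0$ and $F(\hat1)=1$. Let $\mathcal T$ be the set of triples $(T^+,T^-,\nu)$ such that:

- $T^+$ and $T^-$ are Markov kernels from $\Gamma$ to $\hat\Gamma$ that move only upward and only downward, respectively (staying in place is allowed);
- $\nu$ is a probability measure on $\hat\Gamma$, and $T^\pm(x,y)\le L\nu(y)$ for all $x,y$.

Both sets are convex and compact. Let $X$ have distribution $\mu$, and let $X^\pm$ be its images under the kernels. Consider the bilinear payoff $\mathbb EF(X^+)-\mathbb EF(X^-)$.

*Step 1: one triple is good for all $F$.* Given $F\in\mathcal F$, let $U_j=\{x\in\Gamma:F(x)\ge j/q\}$ for $1\le j\le q$. Let $A$ consist of $\hat0$, $\hat1$ and all points of the sets $A_{U_j}$. It has at most $L$ elements.

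Let $x^+$ minimize $F$ among the points of $A$ above $x$, and let $x^-$ maximize $F$ among those below $x$. With $\nu$ uniform on $A$, these maps form a triple in $\mathcal T$. We have
$$F(x^+)-F(x^-)\le\frac1q+\frac1q\,\#\{j:F(x^-)<j/q\le F(x^+)\}.$$
For each $j$ counted here, $x$ is undecided for $U_j$. So the payoff is at most $2\epsilon+\eta$. By the minimax theorem, a single triple has payoff $\le2\epsilon+\eta$ for all $F\in\mathcal F$. Fix this triple.

*Step 2: the two distributions can be made close.* For every upward closed $U\subseteq\hat\Gamma$, we now have $P(X^+\in U)-P(X^-\in U)\le2\epsilon+\eta$. By the max-flow min-cut theorem (the finite case of Strassen, 1965), the distributions of $X^+$ and $X^-$ have a coupling $(Z^+,Z^-)$ with $P(Z^+\not\le Z^-)\le2\epsilon+\eta$.

Let $V$ be the kernel that, given $Z^+$, draws $Z^-$ from this coupling, moves to $Z^-$ if $Z^+\le Z^-$, and stays in place otherwise. Replace $T^+$ by $T^+V$, and replace $\nu$ by $(\nu+\nu V)/2$. The new $T^+$ still moves upward. Both densities $r^\pm(x,y)=T^\pm(x,y)/\nu(y)$ are at most $2L$. The distributions of $X^+$ and $X^-$ are now at total variation distance $\le2\epsilon+\eta$.

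*Step 3: sampling.* Draw $Y^1,\dots,Y^n$ independently from $\nu$, and put
$$\rho^\pm(y)=\sum_x\mu(x)r^\pm(x,y),\qquad\Delta^\pm=\sum_x\mu(x)\Big|1-\frac1n\sum_jr^\pm(x,Y^j)\Big|.$$
As in the derivation of (5), $\mathbb E\Delta^\pm\le\sqrt{2L/n}$, and for all $F\in\mathcal F$,
$$\frac1n\sum_jF(Y^j)\rho^-(Y^j)-\Delta^-\ \le\ \int F\,d\mu\ \le\ \frac1n\sum_jF(Y^j)\rho^+(Y^j)+\Delta^+.$$
The length of this interval is at most
$$\Delta^++\Delta^-+\frac1n\sum_j\big(\rho^+(Y^j)-\rho^-(Y^j)\big)_+.$$
This bound does not depend on $F$. Its mean is at most $2\sqrt{2L/n}+2\epsilon+\eta$.

Take $n=\lceil8L/\eta^2\rceil\le17(N+1)/\eta^3$, and fix a sample for which the bound is at most $2\epsilon+2\eta$. Let $F$ be the indicator of $\ell\ge1$, extended to $\hat\Gamma$. Each value $F(Y^j)$ requires at most one call, and all these calls can be made at once. The midpoint of the interval has error $\le\epsilon+\eta$. Q.E.D.

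## REFERENCES

Blais E., J. Håstad, R. A. Servedio and L.-Y. Tan (2014) *On DNF approximators for monotone Boolean functions*, in Proceedings of the 41st International Colloquium on Automata, Languages and Programming (ICALP), Springer.

Brightwell G. (1992) *Random k-dimensional orders: width and number of linear extensions.* Order 9, pp. 333–342.

Han T. S. and S. Verdú (1993) *Approximation theory of output statistics.* IEEE Transactions on Information Theory 39, pp. 752–772.

Hinrichs A., E. Novak and H. Woźniakowski (2011) *The curse of dimensionality for the class of monotone functions and for the class of convex functions.* Journal of Approximation Theory 163, pp. 955–965.

Ingster Yu. I. and I. A. Suslina (2003) *Nonparametric goodness-of-fit testing under Gaussian models.* Springer, N.Y.

Kreinovich V., A. Bernat, W. Borrett, Y. Mariscal and E. Villa (1994) *Monte-Carlo methods make Dempster-Shafer formalism feasible*, in Advances in the Dempster-Shafer Theory of Evidence, Wiley, N.Y. Also NASA Technical Reports Server, document 19930015951.

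Kunsch R. J. (2019) *The difficulty of Monte Carlo approximation of multivariate monotone functions.* Journal of Approximation Theory 241, pp. 33–56; arXiv:1803.00099.

Papageorgiou A. (1993) *Integration of monotone functions of several variables.* Journal of Complexity 9, pp. 252–268.

Shafer G. (1976) *A mathematical theory of evidence.* Princeton University Press, Princeton.

Smets P. (1988) *Belief functions*, in Nonstandard Logics for Automated Reasoning, Academic Press, London, pp. 253–286.

Strassen V. (1965) *The existence of probability measures with given marginals.* Annals of Mathematical Statistics 36, pp. 423–439.

Wilson N. (1991) *A Monte-Carlo algorithm for Dempster-Shafer belief*, in Proceedings of the Seventh Conference on Uncertainty in Artificial Intelligence; arXiv:1303.5757.

Wyner A. D. (1975) *The common information of two dependent random variables.* IEEE Transactions on Information Theory 21, pp. 163–179.

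Yager R. R. (1987) *On the Dempster-Shafer framework and new combination rules.* Information Sciences 41, pp. 93–137.
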